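# Splitting one network into independent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample splitting lets a model be fitted on one data set and assessed on another. A network, however, is usually observed once, and a Bernoulli variable cannot be thinned into independent parts. Existing network splits are therefore dependent or leave node pairs unobserved. We show that this obstacle disappears when the matrix of edge probabilities has low rank. Without knowing that matrix, we turn one network into any fixed number of networks on the same nodes that are, up to vanishing total variation error, independent draws from the same model at lower density. Each can be Bernoulli or Poisson. The result covers all well-conditioned low-rank models with diverging degrees, and in sparse networks an arbitrarily small fraction of the edges is lost. For bounded degrees we find a sharp transition. The two-community block model can be split, and is asymptotically equivalent to its Poisson version, above the Kesten–Stigum threshold. Below the threshold both statements are false.

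## 1 Introduction

Many inferential tasks on networks call for two independent data sets. To choose between a stochastic block model and its degree-corrected version by Universal Inference (Wasserman et al., 2020), one fits the alternative on the first data set and evaluates a likelihood ratio on the second. To report a confidence interval for the connectivity between two estimated communities, one needs data that played no part in finding them. In each case the analyst holds a single network $\mathbf A$ with unknown edge probabilities $\mathbf P$ and would like to have
$$
\mathbf Y\sim\mathsf{Ber}(\gamma_1\mathbf P)\quad\text{and}\quad \mathbf Z\sim\mathsf{Ber}(\gamma_2\mathbf P),\qquad \mathbf Y\text{ independent of }\mathbf Z .
$$

For Poisson edges this is easy, since allocating edges at random gives independent networks (Neufeld et al., 2024). For Bernoulli variables, Dharamshi et al. (2025) prove that no non-trivial thinning into independent parts exists, and the literature has worked around this fact. Li et al. (2020) hold out node pairs and complete the matrix. Ancell et al. (2025) and Wang and Wang (2026) use data fission (Leiner et al., 2025), whose pieces are dependent. Abbe and Sandon (2015) divide the edges and control the dependence for a particular algorithm. The graph cloning of Brennan et al. (2019) does give independent copies, but it needs edge probabilities with two known values and it shrinks their ratio. A related practice is to treat a binary network as if it were Poisson (Karrer and Newman, 2011; Sengupta and Chen, 2018). Janson (2010) determines when two binary random graphs are close in total variation, which settles when multiple edges can be erased. Whether they can be restored is a different question.

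Our starting point is Yanchenko et al. (2026), who identify the lack of independent copies as the main obstacle to Universal Inference on networks. They use edge sampling, which sends each edge to $\mathbf Y$ or to $\mathbf Z$ at random, and note that $Y_{ij}$ and $Z_{ij}$ are nearly independent in a sparse network. This does not extend to the networks as a whole. With degrees of order $D$, independent networks share about $D^2$ edges, while the two halves from edge sampling share none. Each missing edge must be placed with weight $P_{ij}^2$, and the data contain only one bit per pair.

We show that the missing edges can be generated. In a low-rank model, $P_{ij}$ is a rational function of a few averages of other entries. A Bernoulli factory converts a few edges from elsewhere in the network into a coin with exactly the required bias, although that bias is never known. This gives three results.

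1. Every well-conditioned low-rank model with diverging degrees can be split into independent Bernoulli or Poisson networks. Almost all edges are retained if the network is sparse, and a constant fraction if it is dense (Theorem 1).
2. With bounded and equal expected degrees, a rough clustering of the nodes is enough to split with no loss (Theorem 2).
3. In the two-community block model, splitting is possible above the threshold for community detection and impossible below it (Theorem 3).

To our knowledge, no earlier method produces independent copies of a binary network under these models, and the transition in Theorem 3 is new.

Section 2 reviews the models and Bernoulli factories. Section 3 describes the method, Section 4 states its guarantees, and Section 5 concludes. Proofs are in the Supplemental Materials.

## 2 Background

### 2.1 Notation

Networks are undirected and loopless on $V=\{1,\dots,n\}$. We write $\mathbf A\sim\mathsf{Ber}(\mathbf P)$ or $\mathbf A\sim\mathsf{Poi}(\mathbf P)$ if the entries $A_{ij}$, $i<j$, are independent Bernoulli or Poisson variables with means $P_{ij}$. Throughout, the observed network is $\mathbf A\sim\mathsf{Ber}(\mathbf P)$ with
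$$
\mathbf P=\varrho\mathbf W,\qquad \varrho=\varrho_n\le1,\qquad D=n\varrho .
$$
The $r$th largest singular value of a matrix is $s_r(\cdot)$. An event holds with high probability (w.h.p.) if its probability tends to one uniformly over the model. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

### 2.2 Random graph models

Let $\mathcal W(r,\kappa)$ be the set of symmetric $n\times n$ matrices $\mathbf W$ with
$$
\operatorname{rank}\mathbf W=r,\qquad \kappa\le W_{ij}\le1-\kappa,\qquad s_r(\mathbf W)\ge\kappa n .
$$
The Erdős–Rényi and Chung–Lu models have rank one. Stochastic, degree-corrected and mixed-membership block models with $K$ communities have rank at most $K$, and the popularity-adjusted block model has rank at most $K^2$. Random dot product graphs have rank at most their latent dimension. The other two conditions say that edge probabilities are of a common order and that no latent direction is degenerate.

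### 2.3 Splitting and Bernoulli factories

A *target* is a fixed list of weights $\gamma_1,\dots,\gamma_T>0$, each marked Bernoulli or Poisson, with $\Gamma=\sum_t\gamma_t\le1$. Its law $\mathbb Q_{\mathbf P}$ is that of $T$ independent networks, the $t$th being $\mathsf{Ber}(\gamma_t\mathbf P)$ or $\mathsf{Poi}(\gamma_t\mathbf P)$. Thus $\Gamma$ is the expected number of output edges relative to the input. A target is *non-trivial* unless it is a single Bernoulli network.

A *splitting procedure* is a randomized function of $\mathbf A$ that does not depend on $\mathbf W$. Its error over a class $\mathcal W$ is
$$
\sup_{\mathbf W\in\mathcal W}\mathrm{TV}\big(\text{law of the output},\ \mathbb Q_{\mathbf P}\big).
$$
The smallest possible error, $\delta_n(\mathcal W)$, is Le Cam's deficiency. When it is small, even an observer who knows $\mathbf P$ cannot tell the output from independent networks.

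A Bernoulli factory (Keane and O'Brien, 1994) turns coins of unknown bias $p$ into a coin of bias $f(p)$. We use Theorem 2 of Nacu and Peres (2005), together with their result that the tail bound is uniform on closed sets.

**Fact 1.** *Let $I\subset(0,1)$ be a closed interval and $f:I\to(0,1)$ be real analytic. There is an algorithm that reads $N$ independent $\mathsf{Bernoulli}(p)$ variables and returns a $\mathsf{Bernoulli}(f(p))$ variable, for every $p\in I$. Moreover, $\mathbb P_p(N>x)\le Ce^{-cx}$ with constants depending only on $f$ and $I$.*

## 3 Methodology

### 3.1 Procedure

**Step 1: Edge sampling with a correction.** Suppose for now that we can request independent $\mathsf{Bernoulli}(W_{ij})$ variables, called *coins*. A Bernoulli or Poisson variable with mean $\beta W_{ij}$ is then obtained by requesting $\mathsf{Bernoulli}(\beta)$ or $\mathsf{Poisson}(\beta)$ many coins and counting heads.

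For each pair we output a vector $X$ with one entry for each target network. If $A_{ij}=0$, then $X=0$. If $A_{ij}=1$, we proceed as follows.

1. Choose an index $t$ with probability $\gamma_t$. With the remaining probability $1-\Gamma$, output $0$.
2. Use coins to draw $X$ from the target law of this pair.
3. Set $X_t=1$ if network $t$ is Bernoulli, and add one to $X_t$ if it is Poisson.
4. Output $X$ with probability $1/|X|$, where $|X|=\sum_tX_t$, and output $0$ otherwise.

The last step is the usual correction for multiple counting, as in Karp and Luby (1983). The output has exactly the target law (Lemma 1). An edge requests a coin with probability at most $\varrho$, and otherwise the rule is plain edge sampling.

**Step 2: Find rough partitions.** Take two node sets $U,U'$ and partition each into $k$ cells, $S_1,\dots,S_k$ and $S'_1,\dots,S'_k$. Empty cells are allowed. Define
$$
\xi_{ia}=\frac1{|U|}\sum_{v\in S_a}W_{iv},\qquad
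\xi'_{bj}=\frac1{|U'|}\sum_{u\in S'_b}W_{uj},\qquad
M_{ba}=\frac1{|U||U'|}\sum_{u\in S'_b,\,v\in S_a}W_{uv}. \tag{1}
$$
We need only that $s_r(\mathbf M)$ is bounded away from zero, so the cells need not be accurate communities. Rounding the leading eigenvectors is enough (Lemma 3).

**Step 3: Toss the coins.** The matrix obtained by bordering $\mathbf M$ with $\xi_{i\cdot}$, $\xi'_{\cdot j}$ and $W_{ij}$ has rank at most $r$, so its minors of order $r+1$ vanish. For sets $\mathcal I,\mathcal J$ of $r$ rows and $r$ columns, this says that $W_{ij}\det\mathbf M_{\mathcal{IJ}}=\xi_{i\mathcal J}\operatorname{adj}(\mathbf M_{\mathcal{IJ}})\,\xi'_{\mathcal Ij}$. Hence
$$
W_{ij}=\frac{\sum_{\mathcal I,\mathcal J}\det(\mathbf M_{\mathcal{IJ}})\;\xi_{i\mathcal J}\operatorname{adj}(\mathbf M_{\mathcal{IJ}})\,\xi'_{\mathcal Ij}}{\sum_{\mathcal I,\mathcal J}\det(\mathbf M_{\mathcal{IJ}})^2}, \tag{2}
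$$
a form of the skeleton decomposition (Goreinov et al., 1997).

A *draw* of one of the quantities in (1) is a Poisson variable with that mean. Fact 1 and (2) give an exact coin from a bounded expected number of independent draws (Lemma 2).

Draws come from *reserves*. A reserve of rate $\beta$ on a set of pairs is an array of independent $\mathsf{Poisson}(\beta W_{uv})$ variables. Its total on $\{i\}\times S_a$ has mean $\beta|U|\xi_{ia}$, so Poisson thinning turns that total into $\lfloor\beta|U|\rfloor$ independent draws of $\xi_{ia}$. In the same way, reserves give $\lfloor\beta|U'|\rfloor$ draws of $\xi'_{bj}$ and $\lfloor\beta|U||U'|\rfloor$ draws of $M_{ba}$.

**Step 4: Replenish the reserves.** Reserves are themselves independent Poisson networks, so the construction looks circular. However, Step 1 uses only about $\varrho$ coins per edge, and it can output new reserves along with the target networks. A very small initial reserve therefore grows geometrically as we pass through the blocks of the adjacency matrix. The few blocks used to start the process are generated afresh from coins at the end. Section S2 gives the schedule, and a simpler one-pass version for small degrees.

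### 3.2 Example: the Chung–Lu model

Let $W_{ij}=\psi_i\psi_j$, and let the target be two Bernoulli networks. No clustering is needed, and (2) reads $W_{ij}=\xi_i\xi'_j/M$. An edge sent to $\mathbf Y$ requests a coin with probability $\gamma_2\varrho$. If the coin shows heads, the edge is placed in both networks or in neither, with equal probability. Otherwise it stays in $\mathbf Y$. Edges sent to $\mathbf Z$ are treated symmetrically.

A rough calculation explains why we do not simply estimate $W_{ij}$ from the degrees. The relative error would be of order $D^{-1/2}$ on each of about $D^2$ coins. The accumulated Kullback–Leibler divergence would then be of order $D$.

### 3.3 Hyper-parameter selection

The procedure takes $r$, $\kappa$ and $\varrho$ as inputs. When $D\to\infty$, the first and last can be read from the data.

By (4) below, $r$ equals w.h.p. the number of eigenvalues of the trimmed adjacency matrix that exceed $\kappa D/2$ in absolute value. The scale $\varrho$ is needed only up to a constant factor, at the price of a smaller $\kappa$. One can round $2\hat p/\kappa$, where $\hat p$ is the edge density, upward to a randomly shifted geometric grid of ratio two. Since $\hat p/\mathbb E\hat p\to1$, the result agrees w.h.p. with a value that does not depend on the data. Each substitution adds $o(1)$ to the error.

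## 4 Theoretical results

We first show that some structure is necessary.

**Proposition 1.** *Let $\mathcal W$ contain all symmetric matrices with entries in $[1/3,2/3]$, and let the target be two Bernoulli networks. Then $\delta_n(\mathcal W)\to0$ if and only if $D\to0$. If $D\to\infty$, then $\delta_n(\mathcal W)\to1$.*

A model-free method therefore works only when almost every node is isolated. Our main result is that low rank removes this restriction.

**A1.** The class is contained in $\mathcal W(r,\kappa)$, with $r$ and $\kappa$ fixed.

**A2.** $D\to\infty$.

**Theorem 1.** *There is $c_*=c_*(r,\kappa)\in(0,1)$ such that the following holds under A1 and A2. Fix $\epsilon\in(0,1)$ and a target with $\Gamma\le1-\epsilon$. If $\varrho\le c_*\epsilon$, then the error of the proposed procedure tends to zero. If also $D\ge\log^7n$, the error is $O(n^{-1/2}\log^4n)$.*

For sparse networks, $\varrho\to0$, every $\Gamma<1$ is allowed, however slowly the degrees grow. For arbitrary $\varrho\le1$, every $\Gamma\le c_*/4$ is allowed: keep each edge with probability $c_*/2$ and apply the theorem with $\epsilon=1/2$. The running time is polynomial if each step of the factories, which do not depend on $n$, counts as one operation.

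The next statement follows from the definition of total variation.

**Corollary 1.** *In the setting of Theorem 1, consider any test or confidence procedure whose error probability under $\mathbb Q_{\mathbf P}$ is at most $\alpha$. Applied to the split networks, its error probability is at most $\alpha+o(1)$. The remainder is uniform over the model and over all such procedures.*

With two Poisson networks, the Poisson likelihood of Yanchenko et al. (2026) is correctly specified under $\mathbb Q_{\mathbf P}$, and Universal Inference applies with any estimator. The corollary also covers methods that have no likelihood. For instance, let a set $S$ of pairs be selected from $\mathbf Y$ in any way. The classical Poisson interval based on $\sum_SZ_{ij}$ then has asymptotically valid coverage for $\gamma_2\sum_SP_{ij}$. Under plain edge sampling, this count is identically zero when $S$ is the edge set of $\mathbf Y$.

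Next we turn to bounded degrees, where a typical node has too few edges to supply a coin.

**A3.** $D$ is fixed, and $n^{-1}\sum_jW_{ij}\to\bar w$ uniformly over $i$ and over the class, for a known constant $\bar w$.

**A4.** For some fixed $k$ and $c>0$, an algorithm computes from $\mathbf A$ a partition of $V$ into $k$ cells such that w.h.p. $s_r(\mathbf M)\ge c$, where $U=U'=V$ both carry this partition.

**Theorem 2.** *Under A1, A3 and A4, $\delta_n\to0$ for every target, including those with $\Gamma=1$.*

Assumption A4 asks only for a partition correlated with each latent direction. The final result shows that, in the standard two-community model, such a condition marks the true boundary. Fix $d>0$ and $0<|\theta|<1$, and let
$$
P_{ij}=\frac dn(1+\theta\sigma_i\sigma_j),\qquad \sigma\in\{-1,1\}^n,\quad\Big|\sum_i\sigma_i\Big|\le n^{2/3}, \tag{3}
$$
where only $\sigma$ is unknown.

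**Theorem 3.** *Consider model (3) and any non-trivial target.*

*(i) If $d\theta^2>1$, then $\delta_n\to0$.*

*(ii) If $d\theta^2<1$, then $\liminf_n\delta_n>0$.*

*In particular, the experiments $\mathsf{Ber}(\mathbf P)$ and $\mathsf{Poi}(\mathbf P)$ are asymptotically equivalent in Le Cam's sense in case (i), and are not in case (ii).*

The value $d\theta^2=1$ is the Kesten–Stigum threshold for detecting communities (Mossel et al., 2015, 2018; Massoulié, 2014). Part (ii) holds with unlimited computation and however small the fixed weights $\gamma_t$ are. An edge shared by two independent networks carries twice the log-odds of a single edge about whether its endpoints agree. We prove that below the threshold, no pair of nodes in the observed network carries that much.

## 5 Conclusion

A single Bernoulli variable cannot be thinned, but a low-rank Bernoulli network can be, up to vanishing error. Methods designed for independent replicates or for Poisson edges therefore apply to one binary network. In the two-community model with bounded degrees, this becomes possible at the threshold where communities become detectable.

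The guarantees are asymptotic and the constants have not been optimized. We have not tested the procedure numerically, and practical use would need more economical factories. We also leave open the critical case $d\theta^2=1$, whether $\Gamma=1$ is attainable for all diverging degrees, and what happens for models of unbounded rank.

---

# Supplemental Materials

**Table of Contents**

- S1. Proof of Proposition 1 (no model-free split)
- S2. Proof of Theorem 1 (diverging degrees)
- S3. Proof of Theorem 2 (bounded degrees)
- S4. Proof of Theorem 3 (sharp threshold)

## S1 Proof of Proposition 1

On one pair, plain edge sampling differs from the target by $O(\varrho^2)$ in total variation. Hence $\delta_n=O(D^2)$.

For the lower bounds, let the entries $W_e$ be independent and uniform on $\{1/3,2/3\}$. The worst-case error is at least the distance between the two joint laws of $\mathbf W$ and the output. Let $O$ be the set of edges common to the two output networks.

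Under the target, $|O|$ is binomial with mean of order $D^2$. Given $O$, the $W_e$ with $e\in O$ are independent and equal $2/3$ with probability $4/5$. Under any procedure, given $(\mathbf A,O)$, they are independent and equal $2/3$ with probability at most $2/3$.

Suppose $D\to\infty$. Consider the event that $|O|\ge D$ and more than three quarters of $O$ has $W_e=2/3$. Its probability tends to one under the target and to zero under the procedure.

Suppose instead that $D$ is bounded below along a subsequence, and let $e$ be the first pair in $O$. The statistic $(\mathbb 1\{W_e=2/3\}-2/3)\mathbb 1\{O\ne\emptyset\}$ has mean bounded away from zero and positive under the target. Its mean is non-positive under the procedure. $\square$

## S2 Proof of Theorem 1

### Main proof

We use five lemmas, proved below.

**Lemma 1.** *Given independent exact coins, Step 1 outputs the target law. If the target means on a pair sum to $\Lambda W_{ij}$, the number $R_{ij}$ of coins requested satisfies $\mathbb E2^{R_{ij}}\le1+2\Lambda^2$.*

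**Lemma 2.** *Let $\mathbf W\in\mathcal W(r,\kappa)$ and $s_r(\mathbf M)\ge c_1>0$. There is an algorithm that returns a $\mathsf{Bernoulli}(W_{ij})$ variable from independent draws of the quantities in (1). Its cost $N$, the total number of draws read, satisfies $\mathbb Ee^{\tau N}\le2$. The algorithm and $\tau>0$ depend only on $r,\kappa,k,c_1$.*

By the spectral theorem, $W_{ij}=x_i^\top\mathbf Jx_j$, where $\mathbf J$ is an $r\times r$ diagonal sign matrix and $\sum_ix_ix_i^\top$ is the diagonal matrix of non-zero singular values. Thus $n^{-1}\sum_ix_ix_i^\top\succeq\kappa\mathbf I$. Also $\|x_i\|^2\le1/\kappa$, because $\kappa n\|x_i\|^2\le\sum_jW_{ij}^2\le n$.

**Lemma 3.** *There are $k,c_0,C_0$, depending only on $r,\kappa$, with the following property. Let $|U|=m$ and $m^{-1}\sum_{v\in U}x_vx_v^\top\succeq\kappa\mathbf I/2$. Suppose we observe $\mathsf{Ber}(\varrho'\mathbf W)$ on $U$, with $D'=m\varrho'\ge C_0$. Then we can compute a partition of $U$ into $k$ cells such that, with probability at least $1-1/m-D'e^{-D'/3}$, the $k\times r$ matrix $\mathbf G$ with rows $m^{-1}\sum_{v\in S_a}x_v^\top$ has $s_r(\mathbf G)\ge c_0$.*

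Call such a partition *good*. For any two good partitions, $\mathbf M=\mathbf G'\mathbf J\mathbf G^\top$ has $s_r(\mathbf M)\ge c_0^2$, so Lemma 2 applies.

We compare the real procedure with an *ideal* one. If the real procedure runs out of draws, it stops and returns empty networks. In the ideal procedure, an oracle supplies further independent draws. After each coin, the unread draws are independent of the past and have their original laws. The ideal coins are therefore exact and independent. The two procedures agree unless the draws run out.

A *job* is a collection of $R_{ij}$ coin requests for each $(i,j)\in I\times J$. It is served by three independent reserves, on $I\times U$, $U'\times J$ and $U'\times U$, where $U$ and $U'$ have good partitions.

**Lemma 4.** *Suppose $I,J,U,U'$ have sizes in $[m,2m]$. Let the $R_{ij}$ be independent of each other and of the reserves, with $\mathbb E2^{R_{ij}}\le1+2\eta$. There is $C_1=C_1(r,\kappa)$ such that, if all three rates are at least $C_1(\eta+m^{-1}\log n)$, the job runs out of draws with probability at most $n^{-2}$.*

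**Lemma 5.** *Let $\mathbf F_1,\mathbf F_2,\mathbf F_3$ be disjoint networks obtained from $\mathbf A$ by plain edge sampling, with all edge probabilities at most $\beta\le1/6$. For each network, fix a collection of disjoint sets of pairs, with $H$ sets in total. The edge counts in these sets are within $\beta\sqrt{3H}$ in total variation of independent Poisson variables with the same means.*

**Case 1: $D\ge\log^7n$.** Put
$$
L=\lceil\log^2n\rceil,\qquad m=\lfloor n/L\rfloor,\qquad w=\lceil\log_2n\rceil+1,\qquad
\beta_\ell=\min\Big\{\frac{2^\ell\log^4n}{n},\frac{\epsilon\varrho}4\Big\}.
$$
Divide $V$ uniformly at random into groups $V_1,\dots,V_L$ of size $m$ or $m+1$. For $g\le h$, *block* $(g,h)$ is the set of pairs between $V_g$ and $V_h$, and its *level* is $h-g$. We process the blocks in order of level.

*Level 0.* Apply Lemma 3 to block $(g,g)$ to partition $V_g$. Its hypothesis holds for all groups except with probability $O(Le^{-cm})$, by Hoeffding's inequality for sampling without replacement. All partitions are therefore good except with probability $O(L/m)$. We condition on the groups and on such partitions. The blocks of positive level retain their original law.

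*Levels 1 and 2.* From each block of level $\ell\in\{1,2\}$, take three networks with means $\beta_\ell W_{ij}$ by plain edge sampling. These act as its reserves. Each is used only through its counts on disjoint sets of pairs, and there are $O(n)$ counts in total. By Lemma 5, we may replace them by exact independent reserves at a cost of $O(n^{-1/2}\log^4n)$.

*Levels $\ell\ge3$.* Apply Step 1 to block $(g,h)$ with an enlarged target. It always includes three reserves of rate $\beta_\ell$. If $\ell>w$, it also includes the required target networks on this block and a fourth reserve of rate $\epsilon\varrho/4$. The means sum to $\Lambda_\ell W_{ij}$ with $\Lambda_\ell\le\varrho$, as Step 1 requires.

The coins form a job with $I=V_g$, $J=V_h$, $U=V_{h-1}$ and $U'=V_{g+1}$. It uses

- the first reserve of block $(g,h-1)$, of level $\ell-1$;
- the second reserve of block $(g+1,h)$, of level $\ell-1$;
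- the third reserve of block $(g+1,h-1)$, of level $\ell-2$.

These three reserves are then discarded, and no other job uses them.

Their rates are at least $\beta_{\ell-2}$. For $\ell\le w$ we have $\Lambda_\ell=3\beta_\ell\le12\beta_{\ell-2}$. For $\ell>w$ we have $\beta_{\ell-2}=\epsilon\varrho/4$. In both cases,
$$
\Lambda_\ell^2\le\varrho\Lambda_\ell\le12(\varrho/\epsilon)\beta_{\ell-2}\le12c_*\beta_{\ell-2}.
$$
Also $m\beta_1/\log n\to\infty$. Hence Lemma 4 applies with $\eta=\Lambda_\ell^2$ for large $n$, provided $c_*\le1/(24C_1)$.

In the ideal procedure, the following holds after each job. The target entries produced so far and the unused reserves have their prescribed laws. They are mutually independent, and independent of the unprocessed blocks of $\mathbf A$. Indeed, by induction the inputs of the next job are independent of everything else on this list. By Lemma 1 its outputs have the required product law, and its inputs leave the list.

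*Refilling the levels $\ell\le w$.* These blocks still lack their target entries, which we now draw directly from coins. For such a block $(g,h)$, call $(g',h')$ admissible if $|g-h'|$, $|g'-h|$ and $|g'-h'|$ all exceed $w$. There are at least $L^2-3(2w+1)L\ge L^2/2$ admissible choices for large $n$.

Assign each node pair of the block independently to a uniform admissible choice. This defines one job for each $(g,h,g',h')$, with $U=V_{h'}$ and $U'=V_{g'}$. An assigned pair requests a sum of independent Bernoulli and Poisson numbers of coins with total mean at most $\varrho$. Since $e^\varrho\le1+2\varrho$, we may take $\eta=2\varrho/L^2$.

A block of level above $w$ is needed at most $2(w+1)L$ times in each of the three roles. Poisson thinning divides its fourth reserve into $6(w+1)L$ independent reserves of rate
$$
\beta'=\frac{\epsilon\varrho}{24(w+1)L},
$$
so that every job has its own. We have $\beta'/\eta\to\infty$ because $L/w\to\infty$. We have $m\beta'\ge c\log^2n$ because $D\ge\log^7n$. Thus Lemma 4 applies again, and the independence statement above is preserved.

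The ideal output now has law exactly $\mathbb Q_{\mathbf P}$. There are $O(wL^3)$ jobs, each failing with probability at most $n^{-2}$. The total error is $O(n^{-1/2}\log^4n)$.

**Case 2: $D<\log^7n$.** Send each edge of $\mathbf A$ to $\mathbf B$ with probability $1-\epsilon$, and to $\mathbf F$ otherwise. Partition $U=U'=V$ by applying Lemma 3 to $\mathbf B$. Apply Step 1 to $\mathbf B$ with weights $\gamma_t/(1-\epsilon)$, and first determine which coins are requested.

The expected number of requests is at most $D^2$. The probability that some node belongs to two requests is at most $n^3\varrho^4+n^2\varrho^3=o(1)$. Hence w.h.p. the partition is good, there are at most $D^3$ requests, they involve disjoint pairs of nodes, and all degrees in $\mathbf B$ are at most $\log^8n$. Condition on such $\mathbf B$ and requests, and let $Q$ be the set of nodes involved. The entries of $\mathbf F$ are then independent Bernoulli variables with means
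$$
\frac{\epsilon P_{uv}(1-B_{uv})}{1-(1-\epsilon)P_{uv}} .
$$

For $i\in Q$, use the edges of $\mathbf F$ from $i$ to $V\setminus Q$ as a reserve of rate $\epsilon\varrho$ on $\{i\}\times V$. For draws of $\mathbf M$, keep each edge of $\mathbf F$ inside $V\setminus Q$ with probability $2D^3/(\epsilon n)$ and orient it at random. Use the result as a reserve of rate $D^4/n^2$ on $V\times V$.

Couple these arrays, pair by pair, with exact independent reserves. The failure probability is at most a constant times the sum of the squared means, plus the sum of the absolute errors in the means. These errors have three sources:

- a relative error $O(\varrho)$ on a total mean of $O(D^4)$;
- $O(|Q|^2+|Q|\log^8n)$ omitted pairs of mean at most $\varrho$;
- $O(n|Q|+n\log^8n)$ omitted pairs of mean at most $D^4/n^2$.

The squared means sum to $O(\varrho D^4)$. The coupling therefore fails with probability $O(n^{-1}\log^Cn)$.

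With exact reserves, the ideal coins are exact and independent given $\mathbf B$ and the requests, as Lemma 1 requires. Each node serves one coin and has $\lfloor\epsilon D\rfloor$ draws of each of its quantities. Each entry of $\mathbf M$ has $\lfloor D^4\rfloor$ draws. The draws run out only if some coin costs more than $\epsilon D$, which has probability at most $2D^3e^{-\tau\epsilon D}\to0$. $\square$

### Proof of lemmas

**Proof of Lemma 1.** Let $\pi$ be the target law on the pair. After item 3 of Step 1 with index $t$, the vector has the size-biased law $x_t\pi(x)/(\gamma_tP_{ij})$. A given $x\ne0$ is therefore output with probability
$$
P_{ij}\sum_t\gamma_t\,\frac{x_t\pi(x)}{\gamma_tP_{ij}}\cdot\frac1{|x|}=\pi(x).
$$
Different pairs are treated independently, which proves the first claim.

Item 2 is reached with probability at most $\Lambda\le1$. It requests a sum of independent Bernoulli and Poisson numbers of coins with total mean $\Lambda$. Thus $\mathbb E2^{R_{ij}}\le1+\Lambda(e^\Lambda-1)\le1+2\Lambda^2$. $\square$

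**Proof of Lemma 2.** Call a quantity *estimable* if it has a bounded unbiased estimator, computed from draws, whose cost has an exponential tail. All bounds are to be uniform. Sums, constant multiples and products of estimable quantities are estimable, by using fresh draws for each term.

Let $z$ be estimable with bound $B$, and suppose it lies in a known compact interval, which we may take inside $[-B,B]$. Let $f$ be real analytic on that interval. From an estimate $\hat z$, toss a coin with bias $(\hat z+2B)/(4B)$. Repeating this gives independent coins with bias $(z+2B)/(4B)\in[1/4,3/4]$. If $f$ takes values in $(0,1)$, Fact 1 now gives a coin with bias $f(z)$. For general $f$, an affine rescaling shows that $f(z)$ is estimable.

The cost still has an exponential tail. If the factory reads $N'$ estimates with independent costs $N_1,N_2,\dots$, then
$$
\mathbb P\Big(\sum_{t\le N'}N_t>x\Big)\le\mathbb P(N'>cx)+\mathbb P\Big(\sum_{t\le cx}N_t>x\Big),
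$$
and both terms are exponentially small in $x$ when $c$ is small.

Each quantity $z$ in (1) lies in $[0,1]$. The indicator that a draw equals zero is unbiased for $e^{-z}\in[e^{-1},1]$, so $z$ is estimable by taking $f=-\log$. The numerator and denominator of (2) are polynomials in these quantities, so they are estimable.

By the Cauchy–Binet formula, the denominator equals $\prod_{t\le r}s_t(\mathbf M)^2\in[c_1^{2r},k^{2r}]$. Its reciprocal is thus estimable, and so is $W_{ij}$. Finally, take $f$ to be the identity on $[\kappa,1-\kappa]$ to obtain the coin. $\square$

**Proof of Lemma 3.** Delete all edges at nodes of degree above $2D'$, and call the result $\mathbf A'$. By the Chernoff and Markov inequalities, there are at most $10m/D'$ such nodes except with probability $D'e^{-D'/3}$.

Theorem 1.1 of Le et al. (2017) gives the following for a graph on $m$ nodes with independent edges of probability at most $D'/m$. With probability at least $1-1/m$, deleting the edges at any set of at most $10m/D'$ nodes leaves a matrix within $C(\sqrt{D'}+\sqrt\Delta)$ of the original expectation in operator norm, where $\Delta$ is the remaining maximum degree. Therefore, with $\mathbf W_U$ the restriction to $U$,
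$$
\|\mathbf A'/D'-\mathbf W_U/m\|\le C/\sqrt{D'}\le\kappa/8 \tag{4}
$$
if $C_0$ is large.

Take the $r$ eigenvectors of $\mathbf A'$ with largest absolute eigenvalues. Let $y_v\in\mathbb R^r$ be the rows of the matrix they form, scaled so that $m^{-1}\sum_vy_vy_v^\top=\mathbf I$, and put $\mathbf H=m^{-1}\sum_vy_vx_v^\top$. Since $s_r(\mathbf W_U/m)\ge\kappa/2$, two applications of Weyl's inequality give $s_r(\mathbf H\mathbf J\mathbf H^\top)\ge\kappa/4$. As $\|\mathbf H\|\le\kappa^{-1/2}$, we get $s_r(\mathbf H)\ge\kappa^{3/2}/4$.

For a constant $b$, set $y'_v=0$ if $\|y_v\|>b$, and otherwise round $y_v$ to the grid of mesh $1/b$. Then $m^{-1}\sum_v\|y_v-y'_v\|\le2r/b$. For large $b$, the matrix $\mathbf H'=m^{-1}\sum_vy'_vx_v^\top$ has $s_r(\mathbf H')\ge\kappa^{3/2}/8$. Let the cells be the level sets of $y'$. Then $\mathbf H'$ is a fixed matrix of grid points times $\mathbf G$, so $s_r(\mathbf G)\ge c_0$. $\square$

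**Proof of Lemma 4.** In the ideal procedure, let $N_i$ be the total cost of the coins in row $i$. Conditioning on the requests and applying Lemma 2 coin by coin,
$$
\mathbb Ee^{\tau N_i}\le\prod_j\mathbb E2^{R_{ij}}\le e^{4m\eta}.
$$
Hence $N_i\le4(m\eta+\log n)/\tau$ except with probability $n^{-4}$. The same holds for each column. If all these bounds hold, the cost of the whole job is at most $2m$ times as large.

Reserves of rate at least $\beta$ give at least $\lfloor\beta m\rfloor$ draws of each $\xi_{ia}$ and $\xi'_{bj}$, and at least $\lfloor\beta m^2\rfloor$ draws of each $M_{ba}$. These suffice when $C_1$ is large. $\square$

**Proof of Lemma 5.** Fix $t$ and condition on the networks preceding $\mathbf F_t$. Let $O_e$ indicate that they contain pair $e$, and let $o_e=\mathbb EO_e\le2\beta$. If $p_e$ is the unconditional mean of $\mathbf F_t$ at $e$, its entries are now independent with means $p'_e=p_e(1-O_e)/(1-o_e)\le3\beta/2$.

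Consider one count $N$, with unconditional mean $\lambda$ and conditional mean $\lambda'$. Theorem 1 of Kontoyiannis et al. (2005) states that the Kullback–Leibler divergence of such a sum from $\mathsf{Poisson}(\lambda')$ is at most
$$
\frac1{\lambda'}\sum_e\frac{p_e'^3}{1-p'_e}\le3\beta^2 .
$$
Changing the reference law to $\mathsf{Poisson}(\lambda)$ adds $\lambda'\log(\lambda'/\lambda)-\lambda'+\lambda\le(\lambda'-\lambda)^2/\lambda$. The expectation of this bound is $\lambda^{-1}\sum_ep_e^2o_e/(1-o_e)\le3\beta^2$.

The counts of $\mathbf F_t$ are conditionally independent. By the chain rule and convexity, the joint divergence is at most $6H\beta^2$. Pinsker's inequality completes the proof. $\square$

## S3 Proof of Theorem 2

### Main proof

Only a bounded number of corrections is needed, and we make them at nodes that have edges to spare. An *$h$-star* is a node, its center, together with an ordered list of $h$ distinct neighbors. Abbe et al. (2020) use stars of held-out edges to estimate moments of a graphon. The next lemma lets us remove stars without changing the law of the network, a form of sample amplification (Axelrod et al., 2020).

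**Lemma 6.** *Assume A1 and A3, and fix $h\ge1$. Choose a uniform $h$-star of $\mathbf A$ and delete its edges. Up to $o(1)$ in total variation, the remaining network is $\mathsf{Ber}(\mathbf P)$ and is independent of the star, the center $i$ is uniform, and the leaves are independent with probabilities proportional to $W_{iv}$.*

We first simplify the target. On one pair, the $t$th unit vector has probability $\gamma_tP_{ij}+O(n^{-2})$. Each possible vector $x$ with $|x|=2$ has probability $c_xP_{ij}^2+O(n^{-3})$, for a known constant $c_x>0$. The vectors with $|x|\ge3$ have total probability $O(n^{-3})$.

Now apply plain edge sampling to a $\mathsf{Ber}(\mathbf P)$ network. Then overwrite pairs by the vectors $x$ with $|x|=2$, at the points of independent Poisson processes with intensities $c_xP_{ij}^2$. The resulting law satisfies the same three expansions. Its squared Hellinger distance from the target is $O(n^{-3})$ per pair and $O(1/n)$ in total. It therefore suffices to generate these Poisson processes independently of the network.

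Let $c_2=\sum_xc_x$. The processes arise by proposing $\mathsf{Poisson}(c_2D^2/2)$ uniform pairs, keeping each if two coins show heads, and giving it the mark $x$ with probability $c_x/c_2$.

Fix $h$. Remove from $\mathbf A$, one after another, $2h$ stars with $h$ leaves and $h$ stars with one leaf. By repeated use of Lemma 6, we may treat the stars and the remainder $\mathbf A'\sim\mathsf{Ber}(\mathbf P)$ as independent, with the stated laws. Use $\mathbf A'$ both for edge sampling and for the partition in A4, and condition on it. Use consecutive centers of the $2h$ stars as the proposed pairs.

To obtain a draw of $\xi_{ia}$, take $\mathsf{Poisson}(\bar w)$ unused leaves of $i$ and count those in $S_a$. Draws of $\xi'_{bj}$ are obtained from the leaves of $j$ in the same way. To obtain a draw of $M_{ba}$, take $\mathsf{Poisson}(\bar w)$ unused one-leaf stars and count those leading from $S_b$ to $S_a$. With unlimited supplies, these counts are independent Poisson variables, and by A3 their means are correct up to $o(1)$.

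By Lemma 2, the numbers of proposals, draws and leaves needed are tight, uniformly in $n$ and $h$. The errors in the means thus contribute $o(1)$. The probability of exhausting the stars is at most $o(1)$ plus a quantity that tends to zero as $h\to\infty$. Letting $n\to\infty$ and then $h\to\infty$ gives $\delta_n\to0$. $\square$

### Proof of lemmas

**Proof of Lemma 6.** Let $N(\mathbf A)$ be the number of $h$-stars. Its mean is of order $n$. Its variance is $O(n)$, because degrees have bounded moments and two degrees share only one entry of $\mathbf A$, which is non-zero with probability $O(1/n)$.

Our choice gives each network and star contained in it the probability $\mathbb P(\mathbf A)/N(\mathbf A)$. Replacing $N(\mathbf A)$ by $\mathbb EN$ changes this law by at most $\mathbb E|N/\mathbb EN-1|=o(1)$.

Under the new law, the star $(i;v_1,\dots,v_h)$ has probability proportional to $\prod_tW_{iv_t}$. By A3, this is within $o(1)$ of the stated law. Given the star, the remainder is $\mathsf{Ber}(\mathbf P)$ with $h$ specified entries set to zero, which is within $O(1/n)$ of $\mathsf{Ber}(\mathbf P)$. $\square$

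## S4 Proof of Theorem 3

### Main proof

**Part (i).** Take $\varrho=2d/n$ and $W_{ij}=(1+\theta\sigma_i\sigma_j)/2$. For large $n$, A1 holds with $r=2$, and A3 holds with $\bar w=1/2$.

Theorem 5 of Bordenave et al. (2015) applies when $d\theta^2>1$ and the labels are deterministic with proportions $1/2+O(n^{-1/3})$. It gives an estimator $\hat\sigma$ with $|\sum_i\hat\sigma_i\sigma_i|\ge cn$ w.h.p. Take its two classes as cells. Then $\mathbf M=\mathbf G\operatorname{diag}(1/2,\theta/2)\mathbf G^\top$, where $\mathbf G$ has rows $n^{-1}(|S_a|,\sum_{v\in S_a}\sigma_v)$. Since
$$
|\det\mathbf G|=\frac1{2n}\Big|\sum_i\hat\sigma_i\sigma_i\Big|+o(1),
$$
A4 holds, and Theorem 2 applies.

In particular, $\mathsf{Poi}(\mathbf P)$ can be generated from $\mathsf{Ber}(\mathbf P)$. Conversely, erasing multiplicities in $\mathsf{Poi}(\mathbf P)$ gives edge probabilities $1-e^{-P_{ij}}$. This law is at squared Hellinger distance $O(\sum P_{ij}^3)=O(1/n)$ from $\mathsf{Ber}(\mathbf P)$. The experiments are therefore equivalent.

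**Part (ii).** Give $\sigma$ independent uniform entries, so that the constraint in (3) holds w.h.p. A procedure may search all pairs for an unusually informative one. We therefore need the influence of distant labels to be small at every node simultaneously.

In the *broadcast model* on a tree, the labels have probability proportional to $\prod_{uv}(1+\theta\sigma_u\sigma_v)$, with the product over edges. The next lemma is a sub-Gaussian form of the second-moment bound of Evans et al. (2000). For related concentration results on regular trees, see Martinelli et al. (2004).

**Lemma 7.** *In the broadcast model on a rooted tree with $N$ nodes at depth $\ell\ge1$, let $\mu$ be the conditional mean of the root label given the labels at depth $\ell$. Then*
$$
\mathbb P(|\mu|>x)\le2\exp\Big(-\frac{(1-\theta^2)^2x^2}{2N\theta^{2\ell}}\Big).
$$

*A high-probability event.* Let $\ell=\lceil\sqrt{\log n}\rceil$, and choose $d_+>\max(d,1)$ with $d_+\theta^2<1$. For distinct nodes $u,v$, delete $u$, and let $\mathcal T_{uv}$ consist of $v$ and all edges with an endpoint within distance $\ell-1$ of $v$. When $\mathcal T_{uv}$ is a tree, let $\mu_{uv}$ be the quantity in Lemma 7, evaluated at the true labels. The following hold w.h.p.

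(a) $|\sum_i\sigma_i|\le n^{2/3}$, all degrees are at most $\log n$, and every ball of radius $\ell$ has at most $d_+^\ell\log^2n$ nodes.

(b) No set of at most $6\ell+8$ nodes spans more edges than nodes.

(c) $|\mu_{uv}|\le\log^{-3}n$ whenever $\mathcal T_{uv}$ is a tree.

The first two parts of (a) follow from Chernoff bounds. Given nearly balanced labels, each neighborhood is dominated by a branching process with $\mathsf{Poisson}(d_+)$ offspring. Its generation sizes $Z_t$ satisfy $\sup_t\mathbb E\exp(cZ_t/d_+^t)<\infty$ for small $c$, as one sees by iterating $x\mapsto d_+(e^x-1)$. A union bound gives the rest of (a). For (b), the expected number of offending sets is at most $(C\ell)^{C\ell}/n=o(1)$.

For (c), fix a tree of size at most $d_+^\ell\log^2n=n^{o(1)}$, with $N_0$ nodes of depth less than $\ell$, and fix its labels. The probability that $\mathcal T_{uv}$ equals this tree is a product over its edges and over the required non-edges.

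- The edges contribute a constant times $\prod(1+\theta\sigma_x\sigma_y)$.
- The non-edges inside the tree contribute $1+o(1)$.
- After averaging over its label, each outside node other than $u$ contributes $1-dN_0/n+O(N_0^2/n^2)$.

Given the tree, its labels therefore follow the broadcast model up to a factor $1+o(1)$. Here $N\theta^{2\ell}\le(d_+\theta^2)^\ell\log^2n$, which is smaller than every fixed negative power of $\log n$. Lemma 7 bounds the conditional probability of $|\mu_{uv}|>\log^{-3}n$ by $o(n^{-2})$. A union bound, together with (a), gives (c).

*A bound for every pair.* Assume (a)–(c) and fix $i\ne j$. Start with $H=\{i,j\}$. Whenever adding at most $2\ell+2$ nodes increases the number of induced edges minus the number of nodes, add them, using a fixed rule to choose. This difference starts at $-2$ or more. By (b), the process stops after at most two additions, and each component of $H$ has at most one cycle.

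Consider the edges $uv$ with $u\in H$ and $v\notin H$. By the stopping rule, the corresponding graphs $\mathcal T_{uv}$ are disjoint trees, each attached to $H$ only through its edge $uv$. Let $B$ consist of $H$ and the nodes of depth less than $\ell$ in these trees. It is determined by $(\mathbf A,i,j)$ and has size $n^{o(1)}$.

Condition on $\mathbf A$ and on the labels outside $B$. As in Mossel et al. (2015), non-edges have a negligible effect. Indeed, the part of their log-likelihood that varies with the labels in $B$ is
$$
O\big(|B|(n^{2/3}+|B|+\log n)/n\big)=o(1).
$$
Summing over the labels inside $\mathcal T_{uv}$ leaves a factor proportional to $1+\theta\sigma_u\mu_{uv}$. There are $O(\ell\log n)$ such factors, so their product is $1+o(1)$ by (c). The conditional law of the labels on $H$ is thus, up to a factor $1+o(1)$, proportional to $\prod(1+\theta\sigma_x\sigma_y)$ over the edges of $H$.

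Under this last law, correlations multiply along paths in series, and their inverse hyperbolic tangents add over paths in parallel. There are at most two paths from $i$ to $j$, and a cycle has length at least three. Hence, uniformly over pairs,
$$
\big|\mathbb E[\sigma_i\sigma_j\mid\mathbf A,\sigma_{V\setminus B}]\big|\le\theta_*+o(1),\qquad
\theta_*=\tanh(\operatorname{artanh}|\theta|+\operatorname{artanh}\theta^2). \tag{5}
$$

*A distinguishing statistic.* Let $\mathcal O$ be the event that exactly one pair has $|X|\ge2$ in the output, and let $(I,J)$ be that pair. Define
$$
\Psi=\big(\operatorname{sign}(\theta)\,\sigma_I\sigma_J-\theta_*\big)\mathbb 1_{\mathcal O}.
$$
For any procedure, the output is independent of $\sigma$ given $\mathbf A$. Condition on $\mathbf A$, on the output, and on the labels outside the set $B$ belonging to $(I,J)$. Since (a)–(c) hold w.h.p., (5) gives $\mathbb E\Psi\le o(1)$, uniformly over procedures.

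Under a non-trivial target, pairs have $|X|\ge2$ independently given $\sigma$, with probabilities $(c_2+o(1))P_{ij}^2$, where $c_2>0$. Hence $\mathbb P(\mathcal O)\to q$ for some $q>0$. Since $P_{ij}^2$ is proportional to $1+\theta^2+2\theta\sigma_i\sigma_j$,
$$
\mathbb E\Psi\to q\Big(\frac{2|\theta|}{1+\theta^2}-\theta_*\Big).
$$
This limit is positive, because $2|\theta|/(1+\theta^2)=\tanh(2\operatorname{artanh}|\theta|)>\theta_*$. The statistic $\Psi$ takes values in an interval of length two, so $\liminf_n\delta_n$ is at least half of the limit. Taking the target $\mathsf{Poi}(\mathbf P)$ shows that the two experiments are not equivalent. $\square$

### Proof of lemmas

**Proof of Lemma 7.** For $z\ge0$, choose $\alpha\ge1$ with $4\alpha(\alpha-1)=z$, and define on $(-1,1)$
$$
F_z(y)=\tfrac12\big\{(1+y)^\alpha(1-y)^{1-\alpha}+(1-y)^\alpha(1+y)^{1-\alpha}\big\}.
$$
Differentiation gives
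$$
F_z''(y)=\frac{z}{(1-y^2)^2}F_z(y),\qquad F_z(0)=1,\qquad F_z'(0)=0 .
$$
With these initial values, the solution of $F''=gF$ is increasing in the non-negative function $g$, by iterating the integral equation. This comparison yields
$$
\cosh(\sqrt z\,y)\le F_z(y),\qquad F_z(\theta y)\le F_{\theta^2z}(y),\qquad
F_z(\theta)\le\cosh\frac{\sqrt z\,\theta}{1-\theta^2}. \tag{6}
$$

For a node $v$, let $Q_v^\pm$ be the law of the observed labels in its subtree given $\sigma_v=\pm1$. Write $Q_v^\pm=(1\pm\mu_v)Q_v$, where $Q_v$ is their average. Under $Q_v$, the variable $\mu_v$ is symmetric. For $v$ of depth less than $\ell$, it follows that
$$
\mathbb EF_z(\mu_v)=\sum(Q_v^+)^\alpha(Q_v^-)^{1-\alpha}.
$$
Moreover, $Q_v^\pm$ is the product of the laws $(1\pm\theta\mu_u)Q_u$ over the children $u$ of $v$. Hence
$$
\mathbb EF_z(\mu_v)=\prod_u\mathbb EF_z(\theta\mu_u).
$$
Apply the middle inequality of (6) to children of depth less than $\ell$, and iterate. At depth $\ell$ we have $\mu_u=\pm1$. The other two inequalities in (6) then give
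$$
\mathbb E\cosh(\sqrt z\,\mu)\le F_{\theta^{2\ell-2}z}(\theta)^N\le\exp\Big(\frac{zN\theta^{2\ell}}{2(1-\theta^2)^2}\Big).
$$
Markov's inequality and optimization over $z$ complete the proof. $\square$
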